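# Deep credit assignment without feedback by critically tilted excitatory–inhibitory balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synapse early in a hierarchy affects behaviour only through the stages that follow it, so theories of learning usually send errors back from the output. We prove that, for memorising associations, a small tilt of excitatory/inhibitory (E/I) balance can replace this feedback. We study $L\le n^{1/6}$ layers of $n$ noiseless binary neurons, for large $n$. The layers learn in turn, by a designed local rule combining neuromodulated excitatory plasticity with balancing inhibitory plasticity. The only supervision is the target, broadcast to all neurons. The tilt sets the gain $g$ with which a layer passes on its population rate. Let $T=\min\{L,1/|1-g|\}$. For $g$ at most slightly above 1 and $T\ge\ln^3 n$, the capacity of the rule is of order $Tn^2$. Below a constant multiple of this load, all associations are learned with high probability. Above a larger multiple, and up to $n^{11/5}$ associations, every feedforward choice of small learning rates leaves performance near chance. At the critical tilt $g=1$, capacity is therefore proportional to the number of synapses in the whole network.

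# Introduction

To use all of its synapses, a deep network must tell each layer how to change. Most proposed solutions to this credit assignment problem approximate backpropagation with top-down connections (Sacramento et al., 2018). Aljadeff et al. (2019) suggested that the cortex may need much less. Their model neuron receives a neuromodulatory signal correlated with its target, while inhibitory plasticity (Vogels et al., 2011) holds its currents on a tilted E/I balance line. They argued that balance lowers the dimension of the problem enough for this signal to suffice. Their evidence was a reduced model and simulations of one neuron, and they left deep architectures open.

Depth is a demanding test of this idea. With $L$ layers of $n$ neurons there are about $Ln^2$ connections. Even the existence of weights that store a comparable number of associations in a threshold network was long unknown (Baum, 1988). Vershynin (2020) constructed weights storing $P$ associations with $O(P\log^5P)$ connections, and Rajput et al. (2021) reduced the leading term to $O(P\log^2P)$. These constructions are not learning rules. Guarantees for gradient descent reach, up to logarithms, the number of weights in one layer (Daniely, 2020; Bombari et al., 2022). Rules without feedback work in simulations (Frenkel et al., 2021; Hinton, 2022), but we know of no published proof that such a rule can use the storage of all layers.

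Here we give such a proof, without logarithmic loss, for a designed local rule in wide, noiseless networks with $\ln^3n\le L\le n^{1/6}$. The activity of a layer carries two signals. *Which* neurons fire identifies the stimulus. *How many* fire records the evidence for its target. Each layer adds a little evidence, and the tilt of the balance determines how much is passed on.

We first derive a one-dimensional description of learning, with error bounds. We use it to show that the capacity of the rule is set by the distance of the tilt from a critical value. We then treat random pairing of stimuli with the neuromodulator. Finally, at the critical tilt and low load, we find the exact minimal amount of plasticity.

# Results

## A deep network with neuromodulatory and inhibitory plasticity

A *task* consists of $P$ inputs in $\{\pm1\}^n$, no two equal or opposite, and arbitrary targets $Y_\mu\in\{\pm1\}$. The response of layer $\ell$ to stimulus $\mu$ is $s^\ell_\mu\in\{\pm1\}^n$. We define the normalised activity, the population rate and the *evidence*,

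$$x^\ell_\mu=s^\ell_\mu/\sqrt n,\qquad m^\ell_\mu=\frac1n\sum_j s^\ell_{\mu j},\qquad z^\ell_\mu=\sqrt n\,m^\ell_\mu .$$

Stimuli first pass through $4\lceil\ln n\rceil$ fixed layers of $n$ neurons $\operatorname{sign}(U\cdot x)$, with independent standard Gaussian weights. The last of these is layer 0. It is followed by $L$ plastic layers. Association $\mu$ is learned if the majority of layer $L$ is correct, that is, if $Y_\mu z^L_\mu>0$.

A neuron in a plastic layer has three dendritic branches, all driven by the activity $x$ of the preceding layer. Two branches have fixed net weights $U$ and $V$. The third has plastic E and I weights, with currents $c^E=w^E\cdot x$ and $c^I=w^I\cdot x$. The output is

$$s=\operatorname{sign}\left(U\cdot x+V\cdot x+c^E-c^I\right).\tag{1}$$

After learning, this is an ordinary threshold network without skip connections.

**Tilted E/I balance.** We write $w^E-w^I=W+\gamma\mathbf 1/\sqrt n$, so that

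$$c^E-c^I=W\cdot x+\gamma m,\qquad \gamma=g\sqrt{3\pi/2}.\tag{2}$$

The vectors $U$, $V$ and the initial $W$ are standard Gaussian, independently for all neurons. If the baseline E and I weights are $\bar w$ and $a\bar w$, then $\gamma=(1-a)\bar w\sqrt n$. Thus $g$ measures the tilt $1-a$, and $g=0$ is perfect balance. Only differences of weights enter the model, so a large enough common baseline keeps all E and I weights positive.

**Neuromodulated excitatory plasticity.** When a stimulus is presented,

$$\Delta w^E=\epsilon\,\phi(V\cdot x)\,x.\tag{3}$$

The signed amplitude $\epsilon$ is shared by the whole layer. The *window* $\phi$ is a fixed even function with values $\pm1$, which changes sign at three values of $|V\cdot x|$ (Supp. Mat. S1). It determines an absolute constant $\kappa\in(0,1)$.

**Inhibitory plasticity restoring balance.** At the same time,

$$\Delta w^I=\alpha\left(c^E-c^I-\gamma m\right)x,\qquad \alpha=1-\sqrt{1-\epsilon^2}.\tag{4}$$

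This is a balancing rule of the kind used by Aljadeff et al. (2019), with the tilt applied to the untuned part of the current.

**Schedules.** Layers learn in order. Each sees the $P$ stimuli once and is then frozen. A *schedule* specifies the amplitudes $\epsilon^\ell_\mu$, subject to $|\epsilon^\ell_\mu|\le n^{-1/2}$. They may depend on the task, on the layers before $\ell$, and on independent randomness. The schedules we construct use only $Y_\mu$, $\ell$ and the neuron's own mean input $m^{\ell-1}_\mu$.

Throughout, $n\to\infty$ and

$$L\le n^{1/6},\qquad P\le n^{11/5},\qquad 0\le g\le2,\qquad g^L\le n^{1/40}.\tag{5}$$

We write $\Lambda=\ln n$ and define the *effective depth*

$$T=\min\{L,\ 1/|1-g|\}.$$

The task is fixed before the weights are drawn. "With high probability" means with probability tending to 1, uniformly over tasks and parameters.

### A reduced model of learning across layers

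**Proposition.** *Assume (5). For every task and schedule, with probability at least $1-n^{-10}$, all $\mu$ and $1\le\ell\le L$ satisfy*

$$z^\ell_\mu=g\,z^{\ell-1}_\mu+\kappa\sqrt n\,A^\ell_\mu+\xi^\ell_\mu+e^\ell_\mu,\qquad |e^\ell_\mu|\le n^{-1/4}.\tag{6}$$

*Given the earlier layers and the amplitudes, $\xi^\ell_\mu$ is a sum of $n$ independent centred signs divided by $\sqrt n$, and $A^\ell_\mu$ is fixed. Moreover $|A^\ell_\mu|\le|\epsilon^\ell_\mu|$ and $\sum_\mu(A^\ell_\mu)^2\le n$.*

Here $A^\ell_\mu$ is the part of the amplitude that survives the presentation of later stimuli. Eq. (6) holds for all stimuli at once, although they may far outnumber the synapses of a layer. The proof is in Supp. Mat. S1–S4.

## At the critical tilt, capacity is proportional to the number of synapses

We compare the evidence with a criterion that rises with depth, and give more plasticity to stimuli that are falling behind:

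$$u^\ell_\mu=\frac{Y_\mu z^\ell_\mu}{\sqrt T}+2-\frac{3\ell}{L},\qquad \epsilon^{\ell+1}_\mu=\frac{K\,Y_\mu}{\kappa\sqrt{nT}}\,\beta(u^\ell_\mu),\qquad \beta(u)=\frac1{\max\{u,1/\Lambda\}}.\tag{7}$$

**Theorem 1.** *There are absolute constants $K,c>0$ with the following property. Assume (5), $T\ge\Lambda^3$ and $P\le cTn^2$. For every task, with high probability, schedule (7) learns all $P$ associations.*

At $g=1$ this gives $cLn^2$ associations. No algorithm can gain more than a logarithmic factor, because a threshold network with $M$ connections has VC dimension $O(M\log M)$ (Baum and Haussler, 1989).

### Away from the critical tilt, depth is wasted

**Theorem 2.** *For every $\delta>0$ there is $C_\delta$ with the following property. Assume (5) and $P\ge C_\delta Tn^2$. For every task and every schedule, with high probability, at least a fraction $\frac12-\delta$ of the associations is not learned.*

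Under (5) and $T\ge\Lambda^3$, the capacity of rules (3)–(4) is therefore

$$P_{\max}\asymp n^2\min\left\{L,\ \frac1{|1-g|}\right\}.\tag{8}$$

With too little tilt, the contribution of early layers fades. With too much, their noise is amplified beyond what later layers can correct. Under perfect balance, Theorem 2 limits capacity to $O(n^2)$ at every depth allowed by (5).

### Imperfect supervision costs at most a logarithm

Schedule (7) uses no feedback, but it does compare the target with the evidence arriving from below. We can remove this comparison too. We adopt the cholinergic gate of Aljadeff et al. (2019): $\eta^\ell_\mu=1$ with probability $\rho$ if $Y_\mu=1$, independently across presentations, and $\eta^\ell_\mu=0$ otherwise.

**Theorem 3.** *Fix $0<\rho\le1$. There is $c_\rho>0$ such that, under (5), $T\ge\Lambda^3$ and $P\le c_\rho Tn^2/\Lambda$, the schedule*

$$\epsilon^\ell_\mu=\frac{60}{\kappa\rho}\sqrt{\frac{\Lambda}{nT}}\left(\eta^\ell_\mu-\frac\rho2\right)$$

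*learns all associations of any given task with high probability.*

### The most economical schedules approach a Delta-rule

We define the cost of a schedule as the expected sum of squares of all excitatory updates, per association:

$$\mathcal E=\frac nP\,\mathbb E\sum_{\ell,\mu}(\epsilon^\ell_\mu)^2 .$$

**Theorem 4.** *Let $g=1$, $\Lambda^3\le L\le n^{1/6}$ and $P=o(Ln^2)$, and fix $0<\delta<\frac12$. For any sequence of tasks, the infimum of $\mathcal E$ over schedules with expected error fraction at most $\delta$ converges to*

$$\frac2{\kappa^2}\left(\ln2-H(\delta)\right),\qquad H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta).$$

The factor in parentheses is the rate–distortion function of a fair bit. The optimum is approached by smoothed versions of

$$\epsilon^{\ell+1}\propto\frac{\hat p'(z^\ell)}{\hat p(z^\ell)\,(1-\hat p(z^\ell))}\left(\mathbf 1_{Y=1}-\hat p(z^\ell)\right),\qquad \hat p(z)=\delta+(1-2\delta)\,\Phi\!\left(\frac z{\sqrt{L-\ell}}\right),$$

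where $\Phi$ is the standard normal distribution function. This is a Delta-rule in which each layer replaces the output by a forecast made from its own mean input.

# Discussion

In our model, balance reduces credit assignment to one dimension. Every neuron affects the decision through the same population variable, with a known positive gain, so no error needs to travel backwards.

**Roles of plasticity mechanisms.** Excitatory plasticity biases each neuron's response to a stimulus, typically by an amount of order $(nT)^{-1/2}$. Interference from other stimuli is much larger, but the window makes it almost symmetric, so it cancels in the population rate. Inhibitory plasticity removes as much variance as excitatory plasticity adds, along the same direction [Eq. (10)]. Learning therefore leaves the gain $g$ intact and keeps the stimuli decorrelated.

**Other proposed mechanisms.** Positive weights have been used to make a broadcast *error* informative (Balduzzi et al., 2015; Clark et al., 2021). Reading a label from the total activity of a layer resembles the forward-forward algorithm (Hinton, 2022). Schedule (7) is a form of boosting (Freund, 1995), applied across layers as in Huang et al. (2018). The effective depth is analogous to the depth scales of Schoenholz et al. (2017). Suppressing interference by removing low Hermite components appears, for one hidden layer, in Daniely (2020) and Bubeck et al. (2020). Vershynin (2020) also decorrelates inputs with random layers. The optimal control in Theorem 4 is Föllmer's drift (see Lehec, 2013).

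**Limitations.** Our rule is not that of Aljadeff et al. (2019). Its window is non-monotonic, E and I share their presynaptic activity, and the critical tilt shrinks with network size. Theorem 2 concerns rules (3)–(4), and not all forms of plasticity. The results are asymptotic, with small constants. We prove nothing about generalisation or tolerance to noise, and the random layers amplify small perturbations. Whether a monotonic Hebbian window obeys Eq. (8) remains open.

# Supplementary Material

Constants $C,C_1,C_2,\dots$ are absolute, and $n$ is always sufficiently large. We write $q_{\mu\nu}=x_\mu\cdot x_\nu$ for overlaps within a layer, and $\bar q=\Lambda/\sqrt n$. We put $N=\max\{P,n\}$ and $\langle y\rangle=N^{-1}\sum_\mu y_\mu$.

Let $\mathcal F_\ell$ be generated by the layers up to $\ell$ and the schedule's independent randomness. Given $\mathcal F_{\ell-1}$, the neurons of layer $\ell$ are independent and identically distributed.

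## S1 The plasticity window

**Lemma 1.** *Let $h$ be standard normal. There is an even function $\phi:\mathbb R\to\{\pm1\}$, with three sign changes on $(0,\infty)$, such that*

$$\mathbb E[\phi(h)h^k]=0\quad(0\le k\le5),\qquad \kappa:=\pi^{-1/2}\,\mathbb E[\phi(h)e^{-h^2/4}]>0.$$

*Proof.* Given $k$ integrable functions on $[0,1]$, some $\pm1$-valued step function with at most $k$ sign changes is orthogonal to all of them (Hobby and Rice, 1965). Apply this to $1,t,t^2$, where $t=h^2$, after changing variables by the distribution function of $t$. Odd moments vanish by symmetry.

With fewer than three sign changes, $\phi$ would have the sign of a polynomial in $t$ of degree at most 2, contradicting orthogonality. So there are three, at $t_1,t_2,t_3$. Let $p$ be the quadratic interpolating $e^{-t/4}$ there. The third derivative of $e^{-t/4}$ is negative, so $e^{-t/4}-p(t)$ has the sign of $-\prod_i(t-t_i)$. Replacing $\phi$ by $-\phi$ if necessary, $\mathbb E[\phi\,e^{-t/4}]=\mathbb E|e^{-t/4}-p|>0$. ∎

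## S2 The windows of different stimuli are nearly independent

Let $x_1,\dots,x_P$ be unit vectors with $|q_{\mu\nu}|\le\bar q$ for $\mu\ne\nu$. Put $h_\nu=V\cdot x_\nu$, $\phi_\nu=\phi(h_\nu)$ and $d=2\lceil\Lambda^3\rceil$. Let $\sigma_\nu$ be independent fair signs.

**Lemma 2.** *Let $B$ contain one or two indices, and let $G$ be a complex function of $(h_\mu)_{\mu\in B}$ with $|G|\le1$. For every polynomial $p$ of degree at most $d$ in the variables indexed outside $B$,*

$$\left|\mathbb E[G\,p(\phi)]-\mathbb EG\;\mathbb Ep(\sigma)\right|\le n^{-0.79}\,\|p(\sigma)\|_2 .$$

*Proof.* Define $\mathsf N_\lambda f(h)=\mathbb Ef(\lambda h+\sqrt{1-\lambda^2}Z)$, with $Z$ standard normal. This operator multiplies the $k$th Hermite component by $\lambda^k$, so Lemma 1 gives $\|\mathsf N_\lambda\phi\|_2\le\lambda^6$. We also use hypercontractivity (Nelson, 1973): $\|\mathsf N_\lambda f\|_k\le\|f\|_2$ if $k\ge2$ and $\lambda^2(k-1)\le1$.

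For a set $S$ of $k$ indices outside $B$, let $\pi_S=|\mathbb E[G\prod_{\nu\in S}\phi_\nu]|$.

If $S=\{\nu\}$, the projection of $x_\nu$ on the span of $(x_\mu)_{\mu\in B}$ has length at most $2\bar q$. Conditioning on $(h_\mu)_{\mu\in B}$ gives $\pi_S\le(2\bar q)^6$.

If $2\le k\le d$, put $\tau=(k+1)\bar q$. The covariance of $h$ on $S\cup B$ is at least $(1-\tau)I$. We may therefore write $h=\sqrt{1-\tau}\,Z+\sqrt\tau\,h'$. Here $Z$ is a standard Gaussian vector, and $h'$ is an independent centred Gaussian vector with unit variances. Conditioning on $h'$ and applying Hölder's inequality,

$$\pi_S\le\|\mathsf N_{\sqrt\tau}\phi\|_k^k\le\|\mathsf N_{\sqrt{(k-1)\tau}}\,\phi\|_2^k\le(d^2\bar q)^{3k}.$$

Since $P\bar q^6\le\Lambda^6n^{-4/5}$,

$$\sum_{1\le|S|\le d}\pi_S^2\le P(2\bar q)^{12}+\sum_{k\ge2}\left(Pd^{12}\bar q^6\right)^k\le n^{-1.58}.$$

Reduce $p$ to multilinear form using $\phi_\nu^2=1$. Its constant term is $\mathbb Ep(\sigma)$, and its coefficient vector has norm $\|p(\sigma)\|_2$. The Cauchy–Schwarz inequality completes the proof. ∎

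## S3 The response of a neuron after learning

Fix the inputs and amplitudes of one layer. Let $M_\nu=I-\alpha_\nu x_\nu x_\nu^\top$, so that $M_\nu^2=I-\epsilon_\nu^2x_\nu x_\nu^\top$. Eqs. (3)–(4) map $W$ to $M_\nu W+\epsilon_\nu\phi_\nu x_\nu$. Starting from $W_0$, the final weights are

$$W=MW_0+\sum_\nu\phi_\nu b_\nu,\qquad M=M_P\cdots M_1,\qquad b_\nu=\epsilon_\nu M_P\cdots M_{\nu+1}x_\nu.\tag{9}$$

We have $|b_\nu|\le|\epsilon_\nu|$. The formula for $M_\nu^2$ gives, by telescoping,

$$MM^\top+\sum_\nu b_\nu b_\nu^\top=I.\tag{10}$$

Define $r_\mu=x_\mu^\top M_P\cdots M_{\mu+1}x_\mu$ and $A_\mu=b_\mu\cdot x_\mu=r_\mu\epsilon_\mu$. Then $|r_\mu|\le1$, and the trace of (10) gives $\sum_\mu A_\mu^2\le n$.

To bound $r_\mu$ from below, put $y_\mu=x_\mu$ and $y_\nu=M_\nu y_{\nu-1}$ for $\nu>\mu$. Then

$$1-r_\mu=\sum_{\nu>\mu}\alpha_\nu q_{\mu\nu}\,(x_\nu\cdot y_{\nu-1}),\qquad \sum_{\nu>\mu}\epsilon_\nu^2(x_\nu\cdot y_{\nu-1})^2=1-|y_P|^2\le1.$$

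As $\alpha_\nu\le\epsilon_\nu^2$, the Cauchy–Schwarz inequality gives

$$(1-r_\mu)^2\le\sum_{\nu\ne\mu}\epsilon_\nu^2q_{\mu\nu}^2.\tag{11}$$

**Lemma 3.** *Suppose the inputs satisfy $|q_{\mu\nu}|\le\bar q$ and $|m_\mu|\le n^{-3/10}$ for all $\mu\ne\nu$. The responses $s_\mu$ of a trained neuron obey*

$$|\mathbb Es_\mu-gm_\mu-\kappa A_\mu|\le n^{-3/4},\tag{12}$$

$$|\mathbb Es_\mu s_\nu|\le\tfrac23|q_{\mu\nu}|+C_1n^{-1/2}\qquad(\mu\ne\nu).\tag{13}$$

*Proof.* For a set $B$ of one or two indices, let $X=((U+V+W)\cdot x_\mu)_{\mu\in B}$. Define $X'$ by replacing the $\phi_\nu$ with $\nu\notin B$ in (9) by independent standard normal variables.

*Step 1: $X$ and $X'$ are within $n^{-0.78}$ in total variation.* For $t\in\mathbb R^B$, put

$$y=\sum_{\mu\in B}t_\mu x_\mu,\qquad c_\nu=b_\nu\cdot y,\qquad J(\phi)=\sum_{\nu\notin B}c_\nu\phi_\nu.$$

Averaging over $U$ and $W_0$ gives the two characteristic functions a common factor, of size at most $e^{-|y|^2/2}\le e^{-|t|^2/4}$. The remaining factors are

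$$\mathbb E[Ge^{iJ(\phi)}]\qquad\text{and}\qquad \mathbb EG\prod_{\nu\notin B}e^{-c_\nu^2/2},$$

where $G=\exp(iV\cdot y+i\sum_{\nu\in B}c_\nu\phi_\nu)$ is a function of $(h_\mu)_{\mu\in B}$.

Let $|t|\le\Lambda$. Then $\sum c_\nu^2\le2\Lambda^2$ by (10), and each $c_\nu^2\le2\Lambda^2/n$. The Taylor polynomial $p$ of $e^{iJ}$ of degree $d-1$ has error at most $J^d/d!$. By Khintchine's inequality,

$$\|J(\sigma)^d/d!\|_2\le(2e\Lambda/\sqrt d)^d\le1/n.$$

In particular $\|p(\sigma)\|_2\le2$. Apply Lemma 2 to $p$, and also to $J^d/d!$ with $G=1$. This gives

$$\mathbb E[Ge^{iJ(\phi)}]=\mathbb EG\prod_{\nu\notin B}\cos c_\nu+O(n^{-0.79}).$$

Replacing each cosine by $e^{-c_\nu^2/2}$ costs at most $\sum c_\nu^4\le4\Lambda^4/n$.

The region $|t|>\Lambda$ is negligible because of the common factor. By Fourier inversion, the two densities differ by $O(n^{-0.79})$ everywhere. Finally, $X'\in[-\Lambda,\Lambda]^B$ except with probability $O(1/n)$. The total variation distance is thus $O(\Lambda^2n^{-0.79})$.

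*Step 2: the mean.* For $B=\{\mu\}$, Eq. (10) shows that $X'$ has the law of $h+A_\mu\phi(h)+(2-A_\mu^2)^{1/2}Z$, with $h,Z$ independent standard normal. Dropping the index $\mu$,

$$
\begin{aligned}
\mathbb E\operatorname{sign}(X'+\gamma m)&=\mathbb E\operatorname{erf}\frac{h+A\phi(h)+\gamma m}{\sqrt{4-2A^2}}\\
&=\operatorname{erf}\frac{\gamma m}{\sqrt6}+\frac A{\sqrt\pi}\,\mathbb E\left[\phi(h)e^{-(h+\gamma m)^2/4}\right]+O(A^2)\\
&=gm+\kappa A+O(|m|^3+|Am|+A^2).
\end{aligned}
$$

The last error is $O(n^{-4/5})$. With Step 1, this proves (12).

*Step 3: the correlation.* For $B=\{\mu,\nu\}$, replace $\phi_\mu,\phi_\nu$ too by independent normal variables. This moves $X'$ by $O(n^{-1/2})$ in $L^1$. Averaged over $U$, the product of the two responses is a Lipschitz function of the other currents. Its expectation therefore changes by $O(n^{-1/2})$.

By (10), the resulting vector is centred Gaussian, with variances 3 and correlation $q_{\mu\nu}$. The expected product of signs is an even function of the shift $(\gamma m_\mu,\gamma m_\nu)$, with bounded second derivatives. It equals $\frac2\pi\arcsin q_{\mu\nu}+O(n^{-3/5})$. Since $|\frac2\pi\arcsin q|\le\frac23|q|$ for $|q|\le\frac12$, we obtain (13). ∎

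## S4 Derivation of the reduced model

Define $R_\mu=(N^{-1}\sum_{\nu\ne\mu}n^2q_{\mu\nu}^4)^{1/4}$ and $C_2=3C_1+10$. We call a layer *regular* if, for all $\mu\ne\nu$,

$$|q_{\mu\nu}|\le\bar q,\qquad R_\mu\le C_2,\qquad |z_\mu|\le n^{1/5}.$$

Put $\xi^\ell_\mu=z^\ell_\mu-\mathbb E[z^\ell_\mu\mid\mathcal F_{\ell-1}]$. By (12), Eq. (6) holds whenever layer $\ell-1$ is regular. It remains to show that layers $0,\dots,L$ are regular with probability at least $1-n^{-10}$. Each estimate below fails with probability $e^{-\Omega(\Lambda^2)}$, and we use polynomially many of them. Primes refer to the next layer.

**One step.** Suppose all overlaps are at most $\bar q$ and (13) holds for the next layer. For fixed layers, (13) follows from the arcsine formula. Hoeffding's inequality gives $|q'-\mathbb Eq'|\le\bar q/4$, and hence $|q'|\le\bar q$.

Minkowski's inequality gives $R'_\mu\le\frac23R_\mu+C_1+Q$. Here $Q$ is the norm $\langle|\cdot|^4\rangle^{1/4}$ of the vector $\sqrt n(q'_{\mu\nu}-\mathbb Eq'_{\mu\nu})$, $\nu\ne\mu$. Computing fourth moments gives $\mathbb EQ\le2$. By duality,

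$$Q=\sup_{\langle|y|^{4/3}\rangle\le1}\ \sum_{j=1}^n\frac1{N\sqrt n}\sum_{\nu\ne\mu}y_\nu\left(s_{\mu j}s_{\nu j}-\mathbb Es_{\mu j}s_{\nu j}\right).$$

Each of the $n$ terms is bounded by $b=2/\sqrt n$. By (13), their total variance is at most

$$v=\bar q+N^{-1/2},$$

because $\langle|y|\rangle\le1$ and $\sum y_\nu^2\le N^{3/2}$. For such a supremum of sums of centred i.i.d. terms, Bousquet (2002) proved

$$\Pr\left[Q\ge\mathbb EQ+\sqrt{2t(v+2b\,\mathbb EQ)}+bt/3\right]\le e^{-t}.$$

Taking $t=\Lambda^2$ gives $Q\le3$. Thus $R'_\mu\le\frac23R_\mu+C_1+3$, which preserves the bound $R_\mu\le C_2$.

**The fixed layers.** Initially $1-|q|\ge2/n$ for each pair. The numbers $n(1\pm q')/2$ are binomial, with means at least

$$\frac n\pi\arccos|q|\ge\frac n\pi\sqrt{2(1-|q|)}.$$

Chernoff's bound gives $1-|q'|\ge0.8\sqrt{1-|q|}$. After $\lceil\Lambda\rceil$ layers, $|q|\le\frac12$.

In the next $2\lceil\Lambda\rceil$ layers, $|q'|\le\frac23|q|+\bar q/4$. This brings all overlaps below $\bar q$, so that $R_\mu\le\Lambda$. In the last $\lceil\Lambda\rceil$ layers, the one-step estimate brings $R_\mu$ below $C_2$.

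**The evidence.** We have $z^0_\mu=\xi^0_\mu$, and Hoeffding's inequality gives $|\xi^\ell_\mu|\le\Lambda$. If layers $0,\dots,\ell-1$ are regular, then (5) and (6) give

$$|z^\ell_\mu|\le(\Lambda+2)\sum_{k=0}^Lg^k\le n^{1/5}.$$

Induction on $\ell$ proves the Proposition. ∎

We record two consequences for a layer that follows a regular one. By (11), the Cauchy–Schwarz inequality and Lemma 3,

$$(1-r_\mu)^2\le C_2^2\,\frac Nn\,\langle\epsilon^4\rangle^{1/2},\qquad |\operatorname{Cov}(s_\mu,s_\nu)-\mathbf 1_{\mu=\nu}|\le2\bar q.\tag{14}$$

## S5 Error-free learning: proof of Theorem 1

Since $\beta\le\Lambda$ and $T\ge\Lambda^3$, Eq. (7) is a schedule. We show that few stimuli need large amplitudes, so that little is overwritten, and that no stimulus falls far behind.

**The drift.** Suppose layer $\ell$ is regular and all $r_\mu\ge\frac12$ in layer $\ell+1$. Each of $|g-1|$, $1/L$ and $n^{-1/4}/\sqrt T$ is at most $1/T$. Writing $u=u^\ell_\mu$ and $\xi=\xi^{\ell+1}_\mu$, Eq. (6) gives

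$$u^{\ell+1}_\mu\ge\tilde u_\mu:=u+D(u)+\frac{Y_\mu\xi}{\sqrt T},\qquad D(u)=\frac1T\left(\frac K2\beta(u)-|u|-6\right).\tag{15}$$

Expectations in the next step are conditional on $\mathcal F_\ell$. We use $\mathbb Ee^{t\xi}\le e^{t^2/2}$.

**A Lyapunov function.** Let $f_0$ be the $C^2$ function with $f_0(t)=t^{-4}$ for $t\ge1$ and $f_0''(t)=20\max\{t,0\}$ for $t\le1$. Put $f(u)=\Lambda^4f_0(\Lambda u)$. Then

$$f\ge\beta^4,\qquad 4\beta^5\le-f'\le14\beta^5,\qquad 0\le f''\le20\beta^6.$$

For $u>-1$ we also have $|u|\beta\le1+\beta$ and $f\le C(1+\beta^6)$. We claim that, for suitable absolute constants $K\ge5$ and $C_3$,

$$\mathbb Ef(\tilde u)\le(1-1/T)f(u)+C_3/T\qquad(u>-1).\tag{16}$$

To see this, write $\beta=\beta(u)$ and expand $f$ to second order. For fixed $K$,

$$|D|\beta=O\big((1+\beta^2)/T\big)=o(1).$$

If $|\xi|\le\sqrt T/(4\beta)$, then $|\tilde u-u|\le1/(2\beta)$. Since $1/\beta$ is 1-Lipschitz, $f''\le C\beta^6$ between $u$ and $\tilde u$. This event contributes at most $C\beta^6(D^2+1/T)$ to the expected remainder, and $\beta^6D^2=o(1)(1+\beta^6)/T$.

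Otherwise $|\xi|>\sqrt\Lambda/4$ and $(\tilde u-u)^2\le4\xi^2/T$. This event contributes at most

$$C\Lambda^6T^{-1}\,\mathbb E\left[\xi^2;\,|\xi|>\sqrt\Lambda/4\right]=o(1/T).$$

Adding the first-order term $f'D$, we obtain

$$T\,\mathbb E[f(\tilde u)-f(u)]+f(u)\le-2K\beta^6+C_3(1+\beta^6).$$

Here $C_3$ does not depend on $K$, once $n$ is large. Taking $K=\max\{5,C_3\}$ proves (16).

**Stopping.** Put $F_\ell=\langle f(u^\ell)\rangle$ and $C_4=C_3+1$. Let $\tau$ be the first $\ell$ at which one of the following occurs:

1. layer $\ell$ is not regular;
2. $F_\ell>C_4$;
3. some $u^\ell_\mu\le-1$.

For $\ell<\tau$, Eq. (14) and $N\le cTn^2$ give, in layer $\ell+1$,

$$(1-r_\mu)^2\le c\,C_2^2K^2\sqrt{C_4}/\kappa^2.$$

Choose $c$ to make this at most $\frac14$. Then (15) and (16) apply for all $\ell<\tau$.

With high probability all $|z^0_\mu|\le\Lambda$, so that $u^0_\mu\ge1$ and $F_0\le1$. We condition on this event. By S4, cause 1 is unlikely. We now exclude the other two.

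**Cause 2.** Given $\mathcal F_\ell$ with $\ell<\tau$, the variable $\tilde F=\langle f(\tilde u)\rangle$ is a function of $n$ independent neurons, and $F_{\ell+1}\le\tilde F$. Neuron $j$ contributes $\zeta_{\mu j}=Y_\mu(s_{\mu j}-\mathbb Es_{\mu j})/\sqrt{nT}$ to $\tilde u_\mu$. Let $\tilde u^{(j)}$ and $\tilde F^{(j)}$ omit this contribution. Then

$$\tilde F-\tilde F^{(j)}=\langle f'(\tilde u^{(j)})\,\zeta_{j}\rangle+O\big(\Lambda^6/(nT)\big).$$

The vectors $\tilde u^{(j)}$ and $\zeta_j$ are independent. By (14), the mean square of this difference is $O(\Lambda^{10}\bar q/(nT))$. The Efron–Stein inequality gives $\operatorname{Var}\tilde F=O(\Lambda^{10}\bar q/T)$.

By Chebyshev's inequality, $\tilde F$ exceeds its conditional mean by $1/T$ in some layer with probability

$$O(\Lambda^{10}\bar qLT)=O(\Lambda^{11}n^{-1/6}).$$

Outside this event, $F_{\ell+1}\le(1-1/T)F_\ell+C_4/T\le C_4$ for all $\ell<\tau$.

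**Cause 3.** For $\ell<\tau$ and $u=u^\ell_\mu$, Eq. (15) gives

$$\mathbb E\left[e^{-4\Lambda u^{\ell+1}_\mu}\mid\mathcal F_\ell\right]\le\exp\left(-4\Lambda(u+D(u))+8\Lambda^2/T\right).$$

If $u\le1/\Lambda$, then $D(u)\ge2\Lambda/T$, and the right side is at most $e^{-4\Lambda u}$. If $u>1/\Lambda$, then $u+D(u)\ge-6/T$, and it is at most 2. Hence

$$\mathbb E\exp\left(-4\Lambda u_\mu^{\min\{\tau,L\}}\right)\le1+2L.$$

By Markov's inequality and a union bound, cause 3 has probability at most $3LPn^{-4}\to0$.

With high probability the process therefore never stops. Then every $u^L_\mu>-1$, which says that $Y_\mu z^L_\mu>0$. ∎

## S6 The effective depth: proofs of Theorems 2 and 3

Put

$$S^2=\sum_{k=0}^Lg^{2k},\qquad \omega_\ell=g^{L-\ell}/S,\qquad \Omega=\sum_{\ell=1}^L\omega_\ell.$$

We first show that

$$T/10\le\Omega^2\le3T.\tag{17}$$

Let $S_1=\sum_{k<L}g^k$ and $S_2=\sum_{k<L}g^{2k}$. Then $\Omega=S_1/S$ and $S_2\le S^2\le5S_2$. The ratio $S_1^2/S_2$ is at most $L$. For $g\ne1$ it equals

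$$\frac{1+g}{1-g}\cdot\frac{1-g^L}{1+g^L}\le\frac3{|1-g|}.$$

The ratio is also at least $S_1/\max_{k<L}g^k\ge\sum_{k<L}(1-1/T)^k\ge T/2$. This proves (17).

When all layers are regular, summing (6) gives

$$\frac{z^L_\mu}S=\Xi_\mu+\Gamma_\mu+o(1),\qquad \Xi_\mu=\sum_{\ell=0}^L\omega_\ell\xi^\ell_\mu,\qquad \Gamma_\mu=\kappa\sqrt n\sum_{\ell=1}^L\omega_\ell A^\ell_\mu,\tag{18}$$

since the accumulated error is at most $\Omega n^{-1/4}$.

**Proof of Theorem 2.** Fix $t\in\mathbb R^2$ and $\mu\ne\nu$. After a regular layer, Eq. (14) and a Taylor expansion for each neuron give

$$\mathbb E\left[e^{i\omega_\ell(t_1\xi^\ell_\mu+t_2\xi^\ell_\nu)}\mid\mathcal F_{\ell-1}\right]=e^{-\omega_\ell^2|t|^2/2}+O(\omega_\ell^2\bar q).$$

The same holds for $\ell=0$ when the preceding fixed layer has overlaps at most $\bar q$. By S4, the exceptions have probability at most $n^{-10}$.

Since $\sum_{\ell=0}^L\omega_\ell^2=1$, successive conditioning shows that $(\Xi_\mu,\Xi_\nu)$ tends to a pair of independent standard normal variables, uniformly in $\mu,\nu$. By Chebyshev's inequality, the fraction of stimuli with $Y_\mu\Xi_\mu<-2\delta$ tends in probability to $\Phi(-2\delta)\ge\frac12-0.8\delta$.

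On the other hand, $\sum_\mu(A^\ell_\mu)^2\le n$ and Minkowski's inequality give

$$\frac1P\sum_\mu\Gamma_\mu^2\le\frac{n^2\Omega^2}P\le\frac3{C_\delta}.$$

With $C_\delta=30/\delta^3$, at most a fraction $0.1\delta$ has $|\Gamma_\mu|>\delta$. By (18), every other stimulus with $Y_\mu\Xi_\mu<-2\delta$ is misclassified. ∎

**Proof of Theorem 3.** Put $b=(60/\kappa\rho)\sqrt{\Lambda/T}$, which is at most 1 for large $n$. Then $|\epsilon^\ell_\mu|\le b/\sqrt n$. By (14), $(1-r_\mu)^2\le C_2^2Nb^2/n^2$. For small enough $c_\rho$, this gives $1-r_\mu\le\rho/8$.

For either target, $Y_\mu(\eta^\ell_\mu-\rho/2)$ has mean $\rho/2$. By the Azuma–Hoeffding inequality, both $|\Xi_\mu|$ and $|\sum_\ell\omega_\ell(\eta^\ell_\mu-\mathbb E\eta^\ell_\mu)|$ are at most $3\sqrt\Lambda$ for all $\mu$, except with probability $4Pn^{-9/2}$. Eqs. (17) and (18) then give

$$\frac{Y_\mu z^L_\mu}S\ge\frac38\kappa b\rho\,\Omega-6\sqrt\Lambda-o(1)\ge\sqrt\Lambda-o(1)>0.\qquad∎$$

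## S7 The minimal amount of plasticity: proof of Theorem 4

For one stimulus, put $y_\ell=Yz^\ell/\sqrt L$ and $\theta_\ell=\kappa\sqrt{nL}\,YA^{\ell+1}$, so that $|\theta_\ell|\le\sqrt L$. After a regular layer, Eq. (6) reads

$$y_{\ell+1}-y_\ell=\frac{\theta_\ell+o(1)}L+\frac{Y\xi^{\ell+1}}{\sqrt L},$$

and $\xi^{\ell+1}$ has conditional variance $1-o(1)$. Let $\Theta=L^{-1}\sum_{\ell<L}\mathbb E\theta_\ell^2$. The average of $\Theta$ over stimuli is at most $\kappa^2\mathcal E$.

Let $G(t,y)$ be bounded, with bounded derivatives up to third order. Taylor expansion gives

$$\mathbb EG(1,y_L)-G(0,0)=\frac1L\sum_{\ell<L}\mathbb E\left[\left(G_t+\tfrac12G_{yy}+\theta_\ell G_y\right)(\ell/L,y_\ell)\right]+o(1+\Theta).\tag{19}$$

Indeed, the squared drifts contribute $O(\Theta/L)+o(1)$, higher-order terms $O(L^{-1/2})$, and irregular layers $o(1)$.

Fix $0<\delta'<\frac12$ and $\iota>0$. Let $\psi$ be smooth and nondecreasing, equal to $\delta'$ below $-\iota$ and to $1-\delta'$ above 0. With $Z$ standard normal, put

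$$\Psi(t,y)=\mathbb E\psi(y+\sqrt{1-t}\,Z),\qquad G=\ln\Psi.$$

The heat equation gives $G_t+\frac12G_{yy}=-\frac12G_y^2$. The bracket in (19) is therefore $\frac12\theta_\ell^2-\frac12(\theta_\ell-G_y)^2$.

**Lower bound.** Take $\delta'=\delta$. If the expected error fraction is at most $\delta$, the average of $\mathbb E\ln\psi(y_L)$ over stimuli is at least $-H(\delta)$. Also $\mathbb E\psi(Z)\le\frac12+\iota$. Averaging (19) gives

$$(1+o(1))\,\tfrac12\kappa^2\mathcal E\ge-H(\delta)-\ln(\tfrac12+\iota)-o(1).$$

Let $n\to\infty$ and then $\iota\to0$.

**Upper bound.** Take $\delta'<\delta$ and $\epsilon^{\ell+1}=YG_y(\ell/L,y_\ell)/(\kappa\sqrt{nL})$. This is a schedule because $G_y$ is bounded. Since $N=o(Ln^2)$, Eq. (14) gives $r_\mu=1-o(1)$, and so $\theta_\ell=G_y+o(1)$. By (19), $\frac12\kappa^2\mathcal E$ is the average over stimuli of

$$\mathbb E\ln\psi(y_L)-\ln\mathbb E\psi(Z)+o(1).$$

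Let $\chi$ be smooth and bounded, with bounded derivatives. Apply (19) to the function $\mathbb E[(\chi\psi)(y+\sqrt{1-t}\,Z)]/\Psi(t,y)$. This function is annihilated by $\partial_t+\frac12\partial_y^2+G_y\partial_y$, so

$$\mathbb E\chi(y_L)\to\frac{\mathbb E[\chi(Z)\psi(Z)]}{\mathbb E\psi(Z)}.$$

Thus $y_L$ tends in law to the normal distribution reweighted by $\psi$. As $\iota\to0$, the limiting error fraction tends to $\delta'<\delta$, and the limiting value of $\frac12\kappa^2\mathcal E$ tends to $\ln2-H(\delta')$. Let $\delta'\uparrow\delta$. ∎
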